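# Routing in Gate Arrays with Obstacles and One Wire-Length Constraint Has No Fast Parallel Approximation Unless P ⊆ polyL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a limit on the parallel approximation of global routing. The network is an undirected subgraph of the $N\times N$ grid, every net has two terminals, and the only side constraint is one bound on the total wire length. The least fractional channel width is computable in polynomial time. Unless every problem in P can be solved in polylogarithmic space, no deterministic polylogarithmic-time parallel algorithm approximates it within $2^{(\log N)^{1-\delta}}$, for any fixed $\delta>0$.

## 1 Introduction

Many approximation algorithms write an integer program, solve its linear relaxation and round the result. The middle step is the main obstacle to running them in parallel, since linear programming is P-hard even to approximate [21]. Positive linear programs (PLP) are an exception. They are P-complete to solve exactly [22], but have an NC approximation scheme [17].

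Efraimidis and Spirakis [8] studied extended positive linear programs (ePLP), which also allow equalities, covering constraints and some negative coefficients. They showed that one exact equality makes approximation P-hard. Their Lagrangian Search Method obtains parallel approximations by letting certain constraints be slightly violated, and global routing in gate arrays is its first application. Young [23] later gave an NC scheme for all explicit mixed packing and covering programs. See [5] for recent bounds on the pure case.

These methods handle routing when every net comes with a list of candidate routes. We ask whether they can be extended to choose among all routes, subject to a bound on wire length (Figure 1).

$$
\begin{array}{lll}
\min & W\\
\text{s.t.} & \sum_{P\in\mathcal R_i}x_P=1 & \text{for every net } i\\
& \sum_{P\ni e}x_P\le W & \text{for every channel } e\\
& \sum_P |P|\,x_P\le U, & x\ge 0
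\end{array}
$$

**Fig. 1.** Fractional routing with one wire-length constraint. $\mathcal R_i$ is the set of all routes of net $i$.

For fixed $W$ this is an ePLP with exponentially many columns. Written with flow conservation equalities, it has polynomial size. Assuming $\mathrm P\not\subseteq\mathrm{polyL}$, where polyL denotes polylogarithmic space, we show that no method approximates it in deterministic polylogarithmic parallel time. This holds

- on undirected planar networks, namely grids with some channels blocked, and
- even if the channel constraints may be violated by a factor $2^{(\log N)^{1-\delta}}$.

The length constraint is essential. Without it, the hierarchical congestion approximator of [1] and the flow-cut theorem [16] estimate the width within a polylogarithmic factor in randomized NC.

Parallel algorithms for length-bounded flows take time polynomial in the length bound [2, 12]. For undirected networks with a cost budget, Haeupler et al. [12] obtain time $N^{o(1)}$, but their flow may exceed the budget by a factor $1+\varepsilon$ when scaled to meet the demands.

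The classical hardness results for flows concern exact or highly accurate solutions in general networks [6, 11]. The closest result in form is that of Kalai, Raz and Regev [14]. They use a polylogarithmic-space reduction to show that optimizing over a fixed polyhedron is hard to approximate, with all its constraints enforced. We know of no earlier parallel hardness result for fractional routing in planar networks within even a constant factor.

## 2 Routing with Bounded Wire Length

A *gate array* is a subgraph of the $N\times N$ grid, and its edges are *channels*. A *net* is a pair of vertices, and a *route* is a simple path joining them. A *fractional routing* gives each net a probability distribution on its routes. Its *width* is the largest expected number of routes on a channel. An *integral* routing uses one route per net.

We consider either a *total* length bound $U$, as in Figure 1, or *individual* bounds, under which net $i$ may only use routes of length at most $\ell_i$. One construction covers both.

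**Theorem 1.** *Given a Boolean circuit with $n$ gates, its input, and an integer $\alpha\ge2$, one can construct an $N\times N$ gate array with $\nu$ nets and bounds $\ell_1,\dots,\ell_\nu\le N$, where*

$$\log N=O\big(\log n\,(\log\alpha+\log n\log\log n)\big).$$

*The construction uses space $O(\log N)$ and has the following properties.*

1. *If the output is 1, the nets have channel-disjoint routes that obey the individual bounds.*
2. *If the output is 0, some set of at most $\nu/(2\alpha)$ channels meets every route that obeys its individual bound. Moreover, every fractional routing of total length at most $(1+1/N)\sum_i\ell_i$ has width at least $\alpha$.*

In the proof, each net carries a short fingerprint of the state of the circuit, recorded by the lane in which it runs. Planarity is the difficulty. Two lanes of one net cannot cross, because the net could then switch between them. A net therefore cannot overwrite its fingerprint. It can, however, split a lane in two and merge neighbouring lanes, and this gives it a stack.

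Section 3 evaluates the circuit with stacks. Section 4 draws the stacks in the grid, using the length bound to keep each net on its own lanes.

Several ingredients are borrowed:

- The fingerprints are multilinear extensions, processed one variable at a time as in interactive proofs [9, 18].
- The stack is organized by Savitch's midpoint recursion [20].
- Wrong guesses are made to coincide, as in Ebert's hat game [7].
- Translated paths in distinct directions appear in lower bounds for shortcuts and distance preservers [4, 13].

## 3 Computing with Stacks and Tolls

**Definition 1.** A *stack program* for $k$ players is a sequence of $S$ instructions. Every player executes all of them on its own stack of bits, which is empty at the start and at the end. There are four kinds of instruction.

- *Push:* the player appends a bit of its choice.
- *Pop:* the top bit is removed.
- *Test:* a set of stacks is specified for each player, and the player's stack must belong to it.
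- *Toll:* at most one stack is named for each player. A player *pays* the toll if it holds the stack named for it.

A *run* of a player is a choice of pushed bits that passes all tests.

The stack height after each instruction is the same in all runs, and named stacks have this height. Let $h$ be the maximum height. Written out with tables, the program has size polynomial in $kS2^h$.

**Lemma 1.** *From the circuit and $\alpha$ one can construct a stack program with*

$$\log(kS2^h)=O\big(\log n\,(\log\alpha+\log n\log\log n)\big),$$

*in space $O(\log(kS2^h))$, such that:*

1. *if the output is 1, there is one run for each player such that no toll is paid by two players;*
2. *if the output is 0, there is a set $C$ of at most $k/(4\alpha)$ tolls such that every run of every player pays a toll in $C$.*

The rest of this section proves the lemma.

### 3.1 Fingerprints

After a standard conversion and padding, $n=2^m\ge4$ and the gates have values $x_0,\dots,x_{n-1}$. Here $x_0=0$, every other gate is the NAND of two earlier gates, and $x_{n-1}$ is the output.

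Let $2^L$ be the least power of two that is at least $nm$. Let $w$ be the least positive integer with

$$2^{w-1}\ge4\alpha\,(6w+2)^{L+2}.\tag{1}$$

Then $L=O(\log n)$ and $w=O(\log\alpha+L\log L)$. Take a prime $q\in[2^{w-1},2^w]$ and put $F=\mathbb F_q$. The players are the $k=q^m$ points $\omega\in F^m$.

A *word* is an element of $F^3$. We write it in $b=3w$ bits, using least nonnegative residues with the least significant bit first. An arbitrary $b$-bit string is read as a word by reducing its three parts modulo $q$.

For a multilinear map $y$ on $F^m$, let $\partial_jy$ be the coefficient of $\omega_j$. On every line parallel to axis $j$, the map $y$ is affine in $\omega_j$ with slope $\partial_jy$.

We define multilinear maps $y_0,\dots,y_{2^L}:F^m\to F^3$, axes $j(t)$ and explicit functions $\Gamma_t$ such that

$$y_0=0,\qquad y_{2^L}=(x_{n-1},0,0),\qquad y_{t+1}(\omega)=\Gamma_t\big(\omega,\,y_t(\omega),\,\partial_{j(t)}y_t(\omega)\big).\tag{2}$$

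Identify gate numbers with points of $\{0,1\}^m$. Let $\chi_g$ be the multilinear polynomial that is 1 at $g$ and 0 on the rest of $\{0,1\}^m$. Put $f_g=\sum_{e<g}x_e\chi_e$.

Suppose that gate $g\ge1$ has inputs $g'$ and $g''$. For $0\le r<m$ and $t=(g-1)m+r$, set $j(t)=r+1$ and

$$y_t(\omega)=\big(f_g(\omega),\ f_g(g'_1,\dots,g'_r,\omega_{r+1},\dots,\omega_m),\ f_g(g''_1,\dots,g''_r,\omega_{r+1},\dots,\omega_m)\big).$$

Substituting a constant $c$ for $\omega_j$ in a multilinear polynomial $f$ gives $f+(c-\omega_j)\partial_jf$. The function $\Gamma_t$ applies this formula to the second and third components.

When $r=m-1$, these components become $x_{g'}$ and $x_{g''}$. Then $\Gamma_t$ also computes $x_g=1-x_{g'}x_{g''}$ and returns three copies of

$$f_{g+1}(\omega)=f_g(\omega)+x_g\chi_g(\omega).$$

For the last gate it returns $(x_g,0,0)$ instead. All remaining steps leave the word unchanged and have $j(t)=1$. This gives (2). The formulas for $\Gamma_t$ depend only on the wiring of the circuit.

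### 3.2 The program

The stack is divided into *blocks* of at most $b$ cells. Each block has an *intended word*, which is a multilinear map of $\omega$. Intended words are used only in the analysis.

In the procedure below, $u$ is the address of a full block with intended word $y_t$. The argument $c$ is a stack cell or a constant. The purpose is to check that $c$ is bit $p$ of $y_{t+2^d}(\omega)$.

**Verify**$(d,t,u,p,c)$:

1. Open a new block $v$. Its intended word is $\partial_{j(t)}y_t$ if $d=0$, and $y_{t+2^{d-1}}$ otherwise.
2. For $r=1,\dots,b$, push a cell $v_r$ and then do the following. If $d=0$, execute Charge$(t,u,r)$. Otherwise execute Verify$(d-1,t,u,r,v_r)$.
3. If $d=0$, test that $c$ is bit $p$ of $\Gamma_t(\omega,u,v)$. Otherwise execute Verify$(d-1,t+2^{d-1},v,p,c)$.
4. Pop the block $v$.

The main program pushes a block $u$ with intended word $y_0$, tests that all its bits are zero, executes Verify$(L,0,u,1,1)$, and pops $u$. We add a test that always passes at each end.

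Each guessed bit is checked before the next bit of its block is guessed. Thus only the last cell of each block is ever in doubt, and this will keep $C$ small.

**Charge**$(t,u,r)$ is a sequence of tolls. When it is executed, the stack has $L+2$ nonempty blocks, and we call the top one $v$. Put $j=j(t)$. There is one toll for each choice of

- a line $\Lambda\subseteq F^m$ parallel to axis $j$, and
- an affine map $A_\beta:F\to F^3$ and a bit $\pi_\beta$ for every block $\beta$,

subject to

$$\pi_v\ne\text{bit } r\text{ of the slope of }A_u.\tag{3}$$

This toll names no stack for players outside $\Lambda$. For $\omega\in\Lambda$ it names the following stack. Block $u$ holds $A_u(\omega_j)$. Every other block $\beta$ holds the prefix of $A_\beta(\omega_j)$ of the appropriate length, with its last cell replaced by $\pi_\beta$.

Call the toll *true* if every $A_\beta$ is the restriction to $\Lambda$ of the intended word of $\beta$. Let $C$ be the set of true tolls. The construction lists all tolls and does not need to know which are true.

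### 3.3 Analysis

**Size.** There are $b(b+1)^L$ executions of Charge. Each has at most $q^{m-1}(2q^6)^{L+2}$ tolls, of which at most $q^{m-1}2^{L+2}$ are true. By (1),

$$|C|\le(2b+2)^{L+2}\,k/q\le k/(4\alpha).$$

Also $h=(L+2)b$, so $\log(kS2^h)=\Theta(wL)$. The recursion, the enumeration of tolls and the field arithmetic all use space $O(wL)$.

**Output 1.** Let every player push the bits of its intended words. In every call, $u$ then holds $y_t(\omega)$ and $c$ is bit $p$ of $y_{t+2^d}(\omega)$. By (2), all tests pass.

Consider a toll of Charge$(t,u,r)$ with line $\Lambda$, and let $Y$ be the restriction of $y_t$ to $\Lambda$. Suppose that $\omega$ pays it. The top cell of this player is bit $r$ of the slope of $Y$, and it equals $\pi_v$. Hence $A_u\ne Y$ by (3). Comparing block $u$ with the named stack gives $A_u(\omega_j)=Y(\omega_j)$. Distinct affine maps agree at no more than one point, so at most one player pays.

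**Output 0.** Suppose that some run of a player $\omega$ pays no true toll. Call a block *correct* if it holds a prefix of its intended word at $\omega$. Call it *nearly correct* if this is so after its last cell is removed.

*Claim.* If Verify$(d,t,u,p,c)$ starts with $u$ correct and all blocks nearly correct, then $c$ is bit $p$ of $y_{t+2^d}(\omega)$.

We use induction on $d$. A call never changes the cells that were present when it started. We first show that $v$ is correct after each iteration of Step 2. If it is correct before $v_r$ is pushed, then all blocks are nearly correct afterwards.

- If $d>0$, the induction hypothesis for the recursive call shows that $v_r$ is right.
- If $d=0$, suppose that $v_r$ is wrong. Take the line through $\omega$ parallel to axis $j(t)$. Let each $A_\beta$ be the restriction of the intended word, and let $\pi_\beta$ be the actual last cell of $\beta$. Condition (3) holds because $v_r$ is wrong. This choice is a true toll that names the player's stack, a contradiction.

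So $v$ is full and correct at Step 3. For $d=0$, the claim follows from the test and (2). For $d>0$, it follows from the induction hypothesis for the last call.

Applied to the main call, the claim gives $x_{n-1}=1$, a contradiction. This proves Lemma 1. ∎

## 4 From Stack Programs to Gate Arrays

### 4.1 Drawing the runs in the plane

Number the players $1,\dots,k$ and put $R=kS$. There is a net $(i,a)$ for every player $i$ and every $a\in\{0,\dots,R-1\}$, so $\nu=kR$.

For a stack $s=s_1s_2\cdots$, listed from the bottom, let $\operatorname{val}(s)=\sum_rs_r2^{-r}$. If instruction $\tau$ is a toll that names a stack $s^*$ for player $i$, put $\theta_{i,\tau}=\operatorname{val}(s^*)$. In all other cases, including $\tau=0$, put $\theta_{i,\tau}=-1$.

Net $(i,a)$ represents the stack $s$ after instruction $\tau$ by the point

$$\Big(\tau,\ \ a+i\tau+\frac{\operatorname{val}(s)-\theta_{i,\tau}}{16}\Big).\tag{4}$$

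Join the points at times $\tau-1$ and $\tau$ by a segment whenever instruction $\tau$ allows that transition for player $i$. These segments have *class* $i$. The terminals of the net are its points at times $0$ and $S$. Every run of player $i$ gives a polygonal path between them, called its *trace*.

The fractional term in (4) lies in $(-1/16,1/8)$. This has three consequences.

**(P1)** A segment of class $i$ has slope within $1/4$ of $i$. Segments of different classes therefore share at most one point.

**(P2)** Segments of the same class meet only at a common endpoint, which represents one stack of one net. Indeed, different values of $a$ give disjoint corridors. Within a corridor, every instruction weakly preserves the order of stacks by value.

**(P3)** The point (4) is integral exactly when instruction $\tau$ is a toll naming $s$ for $i$. We call such a point a *toll point* of $\tau$. Each toll has at most $2R$ of them, since $0\le a+i\tau<2R$.

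Make every endpoint and intersection a vertex. Draw the vertical lines through these vertices and subdivide the segments where they meet the lines. This gives a plane graph $G$ whose edges join consecutive vertical *layers*. Each edge comes from exactly one net. The size of $G$ is polynomial in $kS2^h$.

All heights in (4) are multiples of $2^{-h-4}$, and slopes differ by less than $k$. The abscissa of each layer is therefore a rational with denominator at most $k2^{h+4}$. Distinct layers are at distance at least

$$\gamma=(k2^{h+4})^{-2}.$$

For each player define the linear function

$$\varphi_i(x,z)=(k^2+1-i^2)x+2iz.$$

Along an edge with horizontal extent $\Delta$ and slope $\sigma$, traversed to the right, it increases by

$$\Delta\big(k^2+1+\sigma^2-(\sigma-i)^2\big).\tag{5}$$

This is at least $\Delta$, since $\sigma>0$ and $i\le k$. Define the length $\operatorname{len}(e)$ of an edge of class $c$ to be the increase of $\varphi_c$ along it. Then $0<\operatorname{len}(e)\le6k^2$. Put $D_i=S(k^2+1+i^2)$.

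**Lemma 2.** *Every trace of net $(i,a)$ has length $D_i$. Every other walk between its terminals in the undirected graph $G$ has length at least $D_i+\gamma/2$.*

*Proof.* The function $\varphi_i$ increases by $D_i$ from source to sink. So the length of a walk, minus $D_i$, is the sum over its steps of the edge length minus the change in $\varphi_i$.

- A rightward step of class $i$ contributes zero.
- A leftward step contributes at least $2\Delta$.
- By (5) and (P1), a rightward step of class $c\ne i$ contributes
$$\Delta\big((\sigma-i)^2-(\sigma-c)^2\big)\ge\Delta\,(9/16-1/16)=\Delta/2.$$

In every case $\Delta\ge\gamma$. By (P2), the walks with only rightward steps of class $i$ are exactly the traces. ∎

### 4.2 Laying out the graph in the grid

Let $B$ be the number of vertices plus the number of edges of $G$. Only the channels described below are open.

**Boxes.** Replace each vertex by a full rectangular subgrid with $2B+2$ rows and $B+2$ columns. Number its rows from 0 upwards. Stack the boxes of each layer in order of height, starting from a common baseline, with no channels between them. Leave $B$ columns between consecutive layers.

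In the box of a toll point, remove all but one of the horizontal channels between the first two columns. Call the remaining one the *neck*. The box stays connected, and every path through it from left to right uses the neck.

**Wires.** Number the edges between two consecutive layers $1,2,\dots$ from bottom to top. Edge $e$ becomes a wire. It leaves the right side of its left box in row $2e$ of that box, and enters the left side of its right box in row $2e+1$. Since the edges do not cross, both the starting heights and the ending heights strictly increase with $e$.

The wire runs horizontally, then vertically, then horizontally. Its vertical part uses intermediate column $B+1-e$ if it rises, and column $e$ if it falls.

The wires are vertex-disjoint. Of two rising wires the upper one turns first, and of two falling wires the lower one turns first. A rising wire and a falling wire occupy disjoint ranges of rows.

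Each net has a unique first edge and a unique last edge, because of the tests at the ends of the program. Place its terminals at the outer ends of the corresponding wires.

**Lengths.** Let $Z$ be the number of channels so far, and put

$$\mu=200k^2Z/\gamma,\qquad E=(\mu+2)Z,\qquad K=8E/\gamma.$$

Magnify the drawing by $\mu$, so that each channel becomes a straight path of $\mu$ channels. Above the first $\mu$ channels of each wire lies a square with empty interior, and different wires have different squares.

In this square, replace alternate channels of the wire by teeth that go up, one step across, and down. There is room for $\mu/2-1$ disjoint teeth of height at most $\mu-1$. We can therefore add any even length up to $(\mu-1)(\mu-2)\ge\mu^2/2$.

Add to wire $e$ the least even integer that is at least $K\operatorname{len}(e)$. This fits, since $6k^2K+2\le\mu^2/2$. Give net $(i,a)$ the bound

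$$\ell_{i,a}=KD_i+E.$$

Choose $N$ to be at least the side of the drawing and at least every bound. Then $\log N=\Theta(\log(kS2^h))$. All steps consist of counting, ranking and arithmetic on $O(\log N)$-bit numbers, so they use space $O(\log N)$.

### 4.3 Proof of Theorem 1

**Output 1.** Take the runs of Lemma 1 and their traces for all nets. The traces are edge-disjoint in $G$.

At most one trace visits any toll point $(\tau,z)$. This is because at most one player $i$ pays toll $\tau$, and then $a=z-i\tau$ is determined. That trace can be routed through the box.

In any other box, the traces passing through enter in distinct odd rows and leave in distinct even rows. A trace entering by edge $e$ follows its entry row to interior column $e$, moves vertically to its exit row, and leaves. These paths are channel-disjoint.

On each route, the magnified drawing contributes at most $\mu Z$ and the teeth contribute at most $KD_i+2Z$. The route therefore obeys its bound.

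**Output 0.** Choose one channel in the neck of every toll point of every toll in $C$, and let $X$ be the resulting set. By (P3),

$$|X|\le2R|C|\le\nu/(2\alpha).$$

A route of net $(i,a)$ traverses whole wires, and these form a walk in $G$ between its terminals. The route is at least $K$ times as long as this walk. Call its length minus $KD_i$ its *excess*.

By Lemma 2 the excess is nonnegative. If it is less than $K\gamma/2=4E$, the walk is the trace of a run. That run pays a toll in $C$, so the route crosses the corresponding box from left to right and meets $X$. In particular, $X$ meets every route that obeys its individual bound.

Now take a fractional routing of total length at most $(1+1/N)\sum\ell_{i,a}$. Since $\ell_{i,a}\le N$, its average excess is at most $E+1\le2E$. By Markov's inequality, routes of total weight at least $\nu/2$ have excess below $4E$. They all meet $X$, so some channel of $X$ carries weight at least $\alpha$. ∎

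## 5 Applications

We consider deterministic parallel algorithms, given as uniform circuits or PRAMs, with no bound on the number of processors. We use two standard facts:

- Circuit evaluation is P-complete under logarithmic-space reductions [15].
- Parallel time $t$, if at least logarithmic, can be simulated in space $t^{O(1)}$ [3, 10].

A $\rho$-approximation of the width is a number between the optimum and $\rho$ times the optimum.

**Theorem 2.** *Consider minimum-width routing in gate arrays with blocked channels, fractional or integral, under either a total length bound or individual bounds.*

1. *If, for some fixed $\delta>0$, it has a $2^{(\log N)^{1-\delta}}$-approximation in polylogarithmic parallel time, then $\mathrm P\subseteq\mathrm{polyL}$.*
2. *If it has a $2^{\sqrt{\log N}}$-approximation in parallel time $2^{o(\sqrt{\log N/\log\log N})}$, then $\mathrm P\subseteq\mathrm{DSPACE}(n^\varepsilon)$ for every $\varepsilon>0$.*

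*Proof.* Apply Theorem 1, with $U=\sum_i\ell_i$ in the case of a total bound. Shortest-path computations decide in NC whether the length bounds can be met at all. If they cannot, the output is 0. Otherwise the optimum is at most 1 for output 1 and at least $\alpha$ for output 0. Any ratio below $\alpha$ therefore decides the circuit. We simulate the algorithm in small space and recompute bits of the gate array when they are needed.

For part 1, take $\log\alpha=\lceil\log^cn\rceil$, where $c\ge2$ and $(c+1)\delta>1$. Then $\log N=O(\log^{c+1}n)$, so $(\log N)^{1-\delta}=o(\log\alpha)$. The space used is polylogarithmic in $n$.

For part 2, take $\log\alpha=\lceil\log n\log\log n\rceil$. Then $\log N=O(\log^2n\log\log n)$. Hence $\sqrt{\log N}=o(\log\alpha)$ and $\sqrt{\log N/\log\log N}=O(\log n)$. The space used is $n^{o(1)}$. ∎

Under the assumption $\mathrm P\not\subseteq\mathrm{polyL}$, this has three consequences for the approach of [8]. We state them for individual bounds.

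**Relaxation and rounding.** The fractional problem is a polynomial-size linear program on a time-expanded graph. Randomized rounding [19] then gives an integral $O(\log N/\log\log N)$-approximation. By Theorem 2, no deterministic polylogarithmic-time algorithm comes close to this ratio.

**Column generation.** Maximizing the number of fractionally routed nets at width 1 is a pure packing PLP with implicit columns. A cheapest column can be found in NC by min-plus matrix products. Yet its optimum in Theorem 1 is either $\nu$ or at most $\nu/(2\alpha)$, so the proof of Theorem 2 applies to it. A parallel pricing routine therefore cannot replace the explicit matrix in [8, 17, 23], even when the columns are paths in a planar grid.

**Few bends.** A net has $N^{O(r+1)}$ routes with at most $r$ bends. For polylogarithmic $r$, listing those that obey the bounds and applying [23] gives a fractional approximation scheme. It runs in polylogarithmic time on quasi-polynomially many processors. The restriction on bends cannot be dropped.

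Our reduction has quasi-polynomial size, so it does not establish hardness under the weaker assumption $\mathrm P\ne\mathrm{NC}$. It also uses blocked channels, and it does not cover a constant relative violation of the length bound. We leave these three cases open.

## References

1. A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. SODA 2024.
2. B. Awerbuch, R. Khandekar, S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. ACM Trans. Algorithms 9, 2012.
3. A. Borodin. On relating time and space to size and depth. SIAM J. Comput. 6, 1977.
4. D. Coppersmith, M. Elkin. Sparse sourcewise and pairwise distance preservers. SIAM J. Discrete Math. 20, 2006.
5. J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
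6. M. Ding, R. Kyng, P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP 2022.
7. T. Ebert, W. Merkle, H. Vollmer. On the autoreducibility of random sequences. SIAM J. Comput. 32, 2003.
8. P. Efraimidis, P. Spirakis. Positive linear programming extensions: parallel complexity and applications. Euro-Par 2000.
9. L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. Theoret. Comput. Sci. 113, 1993.
10. S. Fortune, J. Wyllie. Parallelism in random access machines. STOC 1978.
11. L. Goldschlager, R. Shaw, J. Staples. The maximum flow problem is log space complete for P. Theoret. Comput. Sci. 21, 1982.
12. B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, S. Wang. Parallel $(1+\varepsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456, 2025.
13. W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.
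14. Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. ITCS 2016.
15. R. Ladner. The circuit value problem is log space complete for P. SIGACT News 7, 1975.
16. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica 15, 1995.
17. M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
18. C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM 39, 1992.
19. P. Raghavan, C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 1987.
20. W. Savitch. Relationships between nondeterministic and deterministic tape complexities. J. Comput. System Sci. 4, 1970.
21. M. Serna. Approximating linear programming is log-space complete for P. Inform. Process. Lett. 37, 1991.
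22. L. Trevisan, F. Xhafa. The parallel complexity of positive linear programming. Parallel Process. Lett. 8, 1998.
23. N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
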